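\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ques}[thm]{Question}
\newcommand{\E}{\mathbb{E}}
\title{Group Testing with Oversized Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M^{[k]}(d,n)$ be the worst-case number of adaptive group tests needed to find $d$ defective items among $n$ when every pool must contain exactly $k$ items, where $1\le k\le n-d$. For large $k$, merely finding one pure pool may take about $C(n,n-k,d)$ tests, a covering number. We ask whether the tests spent on this search can also help to locate the defective items, and show that to first order they cannot. Uniformly as $\max\{k,n/d\}\to\infty$,
\[
M^{[k]}(d,n)=(1+o(1))\Big(\frac nk+d\log_2\frac nd+C(n,n-k,d)\Big).
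\]
For fixed $d$ the last term may be replaced by $\binom nd/\binom{n-k}d$, which gives an explicit asymptotic formula for all admissible pool sizes. The main tool is a supersaturation theorem for covering designs, which works although the covering numbers themselves are in general unknown.
\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's proposal to screen blood samples in batches \cite{Do}. In its combinatorial form \cite{DH}, exactly $d$ of $n$ items are defective and the others are pure. A test on a set of items is positive if the set contains a defective item, and negative otherwise. Each test may depend on the earlier answers, and $M(d,n)$ is the least number of tests that always suffices to identify the defective items. The information bound and Hwang's algorithm \cite{Hw} give $M(d,n)=d\log_2(n/d)+O(d)$.

Cariolaro, Shen and Zhang \cite{CSZ} introduced the corresponding number $M^{[k]}(d,n)$ for tests of exactly $k$ items. They evaluated it for $k=1$, for $k=n-d$, for $k=d=2$, and for $d=1$ in a range that includes $n\ge 2k-1$. They also gave an upper bound for $k=2$. Tests of \emph{at most} $k$ items have received more attention \cite{GGJZ,Ge}. For instance, when $k$ is a power of two, $(n-d)/k+d(1+\log_2k)$ such tests suffice \cite{Ald}.

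Once $k$ pure items are known, the two restrictions are equivalent, because a small set can be padded. But if $k>n/(d+1)$, disjoint tests no longer guarantee a negative answer. The number of tests needed to guarantee one is the covering number $C(n,n-k,d)$, the least number of $(n-k)$-subsets of an $n$-set that together contain all its $d$-subsets. (For $k=2$ this is the folklore link between the puzzle of finding two good batteries and Tur\'an's theorem.)

An algorithm with such oversized pools therefore has two tasks: to obtain a negative answer, and to collect $\log_2\binom nd$ bits. Can it do both with the same tests? There is reason to hope so, since a long run of positive answers eventually excludes every candidate for the defective set. We prove that, nevertheless, the two costs add:
\begin{equation}\label{main}
M^{[k]}(d,n)=(1+o(1))\Big(\frac nk+d\log_2\frac nd+C(n,n-k,d)\Big)
\end{equation}
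whenever $1\le k\le n-d$ and $\max\{k,n/d\}\to\infty$. The upper bound is elementary, and so is the lower bound up to a factor of two. The new point is the removal of this factor.

For that we show that a family slightly smaller than an optimal covering leaves very many $d$-sets uncovered. Results of this kind originate with Erd\H os and Simonovits \cite{ES}, whose method is to pass to a random sample. Here $k$ and $d$ may grow with $n$. Sampling then perturbs the relative sizes of the pools, and we cannot exclude that an arbitrarily small perturbation changes the covering number by a constant factor. We get around this by rebuilding the population, mostly from copies of sampled items, so that every pool keeps \emph{exactly} its size.

Section 2 contains the elementary bounds and Section 3 the supersaturation theorem. In Section 4 we prove \eqref{main}, with a sharper error term for most $n$. Section 5 treats fixed $d$.

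\section{Preliminary results}

We assume throughout that $d\ge1$ and $1\le k\le n-d$; for larger $k$ every test is positive. We write $\log$ for $\log_2$. Implied constants are absolute unless a subscript says otherwise.

A \emph{pool} is a $k$-subset of the population, and families of pools may have repeated members. A \emph{transversal} of a family is a $d$-subset that meets all its members. A family without transversals is a \emph{$d$-cover}. Let $C^{[k]}(d,n)$ be the least size of a $d$-cover. Taking complements shows that $C^{[k]}(d,n)=C(n,n-k,d)$. We also put $C^{[k]}(0,n)=1$ for $k\le n$, and $C^{[k]}(b,n)=\infty$ for $k>n-b$.

Every set of at most $d$ items misses some member of a $d$-cover. Hence $C^{[k]}(d,n)\ge d+1$, and $C^{[k]}(d,n)$ is non-increasing in $n$. We abbreviate
\[
C=C^{[k]}(d,n),\qquad F=\frac nk+d\log\frac nd+C,\qquad \Lambda=\frac Fd>1 .
\]

\begin{prop}\label{upper}
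$M^{[k]}(d,n)\le F+3d$.
\end{prop}

\begin{proof}
Test the members of a smallest $d$-cover until one is negative. After this, any set of at most $k$ other items can be tested by padding. Put $b=\min\{k,\lceil n/d\rceil\}$ and split the other items into at most $\lceil n/b\rceil\le n/k+d$ groups of size at most $b$. Test each group. Whenever a group is positive, find a defective item in it by halving, remove that item, and test the group again. Each defective item accounts for at most $\lceil\log b\rceil+1\le\log(n/d)+2$ further tests.
\end{proof}

\begin{prop}\label{adv}
We have $M^{[k]}(d,n)\ge d\log(n/d)$ and $M^{[k]}(d,n)\ge C-1$. Moreover, if $u>0$ and every family of $m$ pools has at least $u$ transversals, then
\[
M^{[k]}(d,n)\ge m+\log u .
\]
\end{prop}

\begin{proof}
Suppose first that $u>1$, and answer the first $m$ tests positively. At least $u$ defective sets remain consistent, so the algorithm has not stopped and needs $\log u$ more tests. Taking $m=0$ and $u=\binom nd$ gives the first inequality. A family of $C-2$ pools has at least two transversals, since otherwise one more pool would turn it into a $d$-cover. This gives the second. Finally, if $0<u\le1$, then $m<C$ and the claim follows from the second inequality.
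\end{proof}

\begin{prop}\label{small}
If $k\le n/(d+1)$, then $M^{[k]}(d,n)\ge F-d\log\Lambda-5d$.
\end{prop}

\begin{proof}
Here $d+1$ disjoint pools form a $d$-cover, so $C=d+1$. Answer the first $\lfloor n/k\rfloor-d-1$ tests negatively. At least $(d+1)k$ items are untested, so at least $\max\{2,k^d\}$ defective sets remain consistent. Thus
\[
M^{[k]}(d,n)\ge\frac nk-d-2+d\log k=F-2d-3-d\log\frac n{kd},
\]
and $n/(kd)\le\Lambda$.
\end{proof}

We shall need rough estimates of covering numbers. Put
\[
\beta=1-\frac kn,\qquad c=d\ln\frac1\beta ,
\]
so that $\beta\ge\beta^d=e^{-c}$ and $k/n\le c/d$. The first estimate uses Alon's argument for transversals \cite{Alo}. The second is the usual random covering, applied to groups of items.

\begin{prop}\label{clow}
$C\ge d\,e^{c-1}/(c+1)$.
\end{prop}

\begin{proof}
Take a smallest $d$-cover, put $t=\lfloor d/(c+1)\rfloor$, and draw $d-t$ items independently and uniformly. They always miss at least $t+1$ pools, since otherwise $t$ further items would meet all the missed pools. The expected number missed is $C\beta^{d-t}$. Hence $C\ge(t+1)\beta^te^c$, and $\beta^t\ge e^{-1}$.
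\end{proof}

\begin{prop}\label{cup}
If $0<\eta\le\beta/(10(c+1))$, $n\ge2d/\eta^2$ and $0\le b\le d$, then
\[
C^{[k]}\big(b,\lceil(1-\eta)n\rceil\big)\le3d\,\beta^{-b}\ln(6/\eta).
\]
\end{prop}

\begin{proof}
Let $g=\lceil d/\eta\rceil$, so that $g\le2d/\eta\le\eta n$. Split the $\lceil(1-\eta)n\rceil$ items evenly into $g$ groups. Each has at least $(1-2\eta)n/g$ items, so the union of any $a=\lceil kg/((1-2\eta)n)\rceil$ groups contains a pool. Since $\eta\le1/10$ and $g-d\ge(1-\eta)g$,
\[
\frac a{g-d}\le(1+5\eta)\frac kn+\frac{2\eta}d\le\frac kn+\frac{5\eta(c+1)}d\le\frac kn+\frac\beta{2d}<1 .
\]
A uniformly random set of $a$ groups therefore avoids $b$ given groups with probability
\[
\prod_{i=0}^{b-1}\Big(1-\frac a{g-i}\Big)\ge\beta^b\Big(1-\frac1{2d}\Big)^b\ge\frac{\beta^b}2 .
\]
There are at most $\binom gd\le(2e/\eta)^d<(6/\eta)^d$ sets of $b$ groups. So with positive probability each of them is avoided by one of $\lceil2d\beta^{-b}\ln(6/\eta)\rceil$ independent choices.
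\end{proof}

\section{Counting transversals}

Fix pools $P_1,\dots,P_m$ in a population $V$ of $n$ items. The \emph{profile} of a set $A\subseteq V$ is the vector
\[
\sigma(A)=(|A|,|A\cap P_1|,\dots,|A\cap P_m|).
\]
It is additive over disjoint unions, and $\sigma(V)=(n,k,\dots,k)$.

We shall repeatedly replace a set of items by a copy of another set with the same profile. Finding such pairs by counting is the idea behind Beck's partial colouring method \cite{Be} and the bounds of Eisenbrand and Shmonin for integer cones \cite{EiS}. We need a version in which the copied set lies in a random sample chosen beforehand.

\begin{prop}\label{swap}
Suppose that the subsets of $Z\subseteq V$ have $\Pi$ different profiles, and let $B$ be a uniformly random subset of $Z$. Let $A$ be a largest subset of $Z\setminus B$ that has the same profile as some subset of $B$. Then
\[
\E|A|\ge\tfrac14|Z|-\tfrac12\log\Pi .
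\]
\end{prop}

\begin{proof}
Choose $B'$ uniformly among the subsets of $Z$ with profile $\sigma(B)$. Then $\sigma(B'\setminus B)=\sigma(B\setminus B')$, so $|A|\ge|B'\setminus B|$. Given $\sigma(B)$, the sets $B$ and $B'$ are independent and identically distributed. Writing $q_z=\Pr(z\in B\mid\sigma(B))$, we obtain
\[
\E|B'\setminus B|=\sum_{z\in Z}\E\,q_z(1-q_z).
\]
Let $h$ be the binary entropy function. The conditional entropy of $B$ given $\sigma(B)$ is at least $|Z|-\log\Pi$, so subadditivity gives $\sum_z\E\,h(q_z)\ge|Z|-\log\Pi$. By Pinsker's inequality $1-h(q)\ge2(q-\frac12)^2$, that is, $q(1-q)\ge\frac12h(q)-\frac14$. Summing over $z$ completes the proof.
\end{proof}

A \emph{$p$-sample} is a random subset of $V$ that contains each item independently with probability $p$.

\begin{prop}\label{rebuild}
Let $0<\eta<1$, and let $r$ be a positive integer with
\begin{equation}\label{size}
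n/r\ge1200\,\eta^{-2}(1+m^2k/n).
\end{equation}
There is a probability $p$ with $1/r\le p\le4/(\eta r)$ such that a $p$-sample $W$ has the following property with probability at least $3/4$. There are a set $U\subseteq V$ with $|U|\le\eta n$ and non-negative integers $\mu_w$ such that
\begin{equation}\label{exact}
\sigma(U)+\sum_{w\in W}\mu_w\,\sigma(\{w\})=(n,k,\dots,k).
\end{equation}
\end{prop}

\begin{proof}
Put $\Gamma=\log(1+2n/r)+m\log(1+2k/r)$. By \eqref{size},
\begin{equation}\label{root}
1+m\sqrt{k/n}\le\frac{\eta}{24}\sqrt{n/r}.
\end{equation}
Since $\log(1+2y)\le3\sqrt y$ for $y\ge0$, it follows that $r\Gamma\le\eta n/8$.

Starting from $U_0=V$, we perform $t=\lceil\log(8/\eta)\rceil\le4/\eta$ rounds. In round $\ell$, assign each item of $V$ to one of $r$ classes $V_1,\dots,V_r$, uniformly and independently of all other choices. Put $W_\ell=V_1$ and $B=U_{\ell-1}\cap V_1$. For each $i$, let $A_i$ be a largest subset of $U_{\ell-1}\cap V_i$ that has the same profile as some subset of $B$. Put $U_\ell=U_{\ell-1}\setminus(A_1\cup\dots\cup A_r)$.

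Condition on the earlier rounds. For $i\ge2$ let $Z=U_{\ell-1}\cap(V_1\cup V_i)$. Given $Z$, the set $B$ is a uniformly random subset of $Z$. The number $\Pi$ of profiles of subsets of $Z$ is at most $(1+|Z|)\prod_{j}(1+|Z\cap P_j|)$, so $\E\log\Pi\le\Gamma$ by concavity. Proposition \ref{swap} gives
\[
\E|A_i|\ge\frac{|U_{\ell-1}|}{2r}-\frac\Gamma2 .
\]
This also holds for $A_1=B$. Summing over $i$ and removing the conditioning, we get $\E|U_\ell|\le\frac12\E|U_{\ell-1}|+\frac12r\Gamma$. Hence
\[
\E|U_t|\le2^{-t}n+r\Gamma\le\eta n/4 ,
\]
and $U=U_t$ has at most $\eta n$ items with probability at least $3/4$.

The set $W=W_1\cup\dots\cup W_t$ is a $p$-sample with $p=1-(1-1/r)^t$, and $1/r\le p\le t/r$. The removed sets partition $V\setminus U$, and each has the profile of a subset of $W$. This gives \eqref{exact}.
\end{proof}

We can now prove the supersaturation theorem. Under condition (a) it compares $m$ with the covering number at the given value of $n$. Condition (b) allows $n$ to change slightly and needs only ordinary sampling.

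\begin{thm}\label{super}
Let $0<\eta<1$, and let $m\ge0$ and $0\le j<d$ be integers. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $m+C^{[k]}\big(d-j-1,\lceil(1-\eta)n\rceil\big)<C^{[k]}(d,n)$;
\item[(b)] $m<C^{[k]}\big(d,\lfloor(1+\eta)n\rfloor\big)$ and $\eta n<(j+1)k$.
\end{itemize}
Then every family of $m$ pools in a population of $n$ items has at least $2^{-d}\rho^{-(d-j)}$ transversals, where
\[
\rho=\frac{10^4\,(d+m^2k/n)}{\eta^3\,n}.
\]
\end{thm}

\begin{proof}
In both cases $m<C$, so there is at least one transversal and we may assume that $\rho<1$. Suppose that $P_1,\dots,P_m$ have fewer transversals than claimed. Put $N=1200\eta^{-2}(d+m^2k/n)$ and $r=\lfloor n/N\rfloor$. As $N<n$, we have $r\ge n/(2N)$, and \eqref{size} holds.

In case (a) take $p$ from Proposition \ref{rebuild}, and in case (b) take $p=1/r$. Either way $1200d/n\le p\le8N/(\eta n)\le\rho$. Let $W$ be a $p$-sample. By Chebyshev's inequality, $\Pr(|W|<d)\le4/(pn)\le1/300$. Since $\binom dj\le2^{d-1}$, the probability that some transversal has at least $d-j$ items in $W$ is less than $1/2$. If neither event occurs, then
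\begin{equation}\label{star}
\text{every set of at most $d$ items meeting all $P_i$ has more than $j$ items outside $W$,}
\end{equation}
because such a set can be extended to a transversal by adding items of $W$. So \eqref{star} holds with probability greater than $1/4$.

\medskip\noindent\textbf{Case (a).} By Proposition \ref{rebuild}, some $W$ satisfies both \eqref{star} and \eqref{exact}, with $|U|\le\eta n$. Form a new population $V'$ as the disjoint union of $U$ and a set $Y$ containing $\mu_w$ copies of each $w\in W$. Let $f:V'\to V$ send each item to its original. By \eqref{exact}, $V'$ has exactly $n$ items and each $f^{-1}(P_i)$ has exactly $k$ items.

Since $|Y|\ge\lceil(1-\eta)n\rceil$, we can add to the pools $f^{-1}(P_i)$ a $(d-j-1)$-cover of $Y$ and still have fewer than $C$ pools. The enlarged family has a transversal $D'$. It meets all the added pools, so $|D'\cap Y|\ge d-j$. Then $f(D')$ has at most $d$ items, meets every $P_i$, and has at most $j$ items outside $W$. This contradicts \eqref{star}.

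\medskip\noindent\textbf{Case (b).} Let
\[
X=\big|\,r|W|-n\,\big|+\sum_{i=1}^m\big|\,r|W\cap P_i|-k\,\big| .
\]
Bounding each expectation by a standard deviation and using \eqref{root}, we get $\E X\le\sqrt{rn}+m\sqrt{rk}\le\eta n/24$. Hence some $W$ satisfies both \eqref{star} and $X\le\eta n$. A pool disjoint from $W$ contributes $k$ to $X$, so there are at most $j$ such pools. Choose an item $v_i\in P_i$ for each $i$, taking it in $W$ whenever possible.

Form a new population from $r$ copies of each item of $W$. Let $P_i'$ consist of the copies of the items of $W\cap P_i$. If it has fewer than $k$ items, complete it to size $k$ with new items that belong to $P_i'$ alone. The population now has at most $n+X$ items. Bring its size to $\lfloor(1+\eta)n\rfloor$ with items that lie in no $P_i'$.

Each $P_i'$ contains a pool, so by (b) some $d$-subset meets every $P_i'$. In this subset replace each copy by its original and each new item of $P_i'$ by $v_i$, and discard the other items. The resulting set meets every $P_i$ and has at most $j$ items outside $W$. This again contradicts \eqref{star}.
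\end{proof}

The pools added in case (a) are few, because a cover for slightly fewer defective items is much cheaper. This leads to the following form of the theorem.

\begin{cor}\label{many}
Let $R=C/d$ exceed a suitable absolute constant, and put $\varepsilon=\ln\ln R/\ln R$. Then every family of at most $(1-\varepsilon)C$ pools has at least
\[
R^{-10d}\,(n/d)^{(1-3\varepsilon)d}
\]
transversals.
\end{cor}

\begin{proof}
If $n<2dR^4$, the bound is less than $1$ and there is nothing to prove. Assume that $n\ge2dR^4$. Proposition \ref{clow} says that $e^c\le e(c+1)R$. For large $R$ this gives $c\le2\ln R$ and then $e^c=O(R\ln R)$. Since $\beta\ge e^{-c}$, the value $\eta=R^{-2}$ satisfies the conditions of Proposition \ref{cup}.

Let $j=\lfloor3\varepsilon d\rfloor$ and $b=d-j-1$, so that $0\le b\le(1-3\varepsilon)d$. As $R^{3\varepsilon}=\ln^3R$,
\[
\beta^{-b}\le e^{(1-3\varepsilon)c}=O(R^{1-3\varepsilon}\ln R)=O(R/\ln^2R).
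\]
Proposition \ref{cup} now gives $C^{[k]}(b,\lceil(1-\eta)n\rceil)=O(C/\ln R)$, which is less than $\varepsilon C$ for large $R$. So condition (a) of Theorem \ref{super} holds for every $m\le(1-\varepsilon)C$. Also $m^2k/n\le dR^2c$, whence $\rho\le R^9d/n$ for large $R$. The number of transversals is thus at least $2^{-d}R^{-9d}(n/d)^{d-j}$, which is at least the stated bound.
\end{proof}

\section{The general case}

Our main result says that $F$ is asymptotically the correct number of tests as soon as $\Lambda$, the predicted number of tests per defective item, is large.

\begin{thm}\label{general}
If $\Lambda\ge16$, then
\[
M^{[k]}(d,n)=\Big(1+O\Big(\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)\Big)\Big(\frac nk+d\log\frac nd+C(n,n-k,d)\Big).
\]
\end{thm}

\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound we may assume that $\Lambda$ is large and, by Proposition \ref{small}, that $n/k<d+1\le2d$. Let $R=C/d$. If $R\le\sqrt\Lambda$, then
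\[
M^{[k]}(d,n)\ge d\log(n/d)\ge F-d\sqrt\Lambda-2d,
\]
which suffices. Otherwise $\sqrt\Lambda<R\le\Lambda$, and Corollary \ref{many} applies with $\varepsilon=O(\ln\ln\Lambda/\ln\Lambda)$. Proposition \ref{adv} with $m=\lfloor(1-\varepsilon)C\rfloor$ gives
\begin{align*}
M^{[k]}(d,n)&\ge(1-\varepsilon)C-1+(1-3\varepsilon)d\log\frac nd-10d\log\Lambda\\
&\ge(1-3\varepsilon)F-O(d\log\Lambda).
\end{align*}
Since $F=d\Lambda$, the theorem follows.
\end{proof}

\begin{cor}\label{limit}
Formula \eqref{main} holds uniformly as $\max\{k,n/d\}\to\infty$.
\end{cor}

\begin{proof}
Let $x=\max\{k,n/d\}$. If $n/d\ge\sqrt x$, then $\Lambda\ge\frac12\log x$. Otherwise $k=x$ and $c\ge kd/n>\sqrt x$, while $\Lambda\ge e^{c-1}/(c+1)$ by Proposition \ref{clow}. So $\Lambda\to\infty$ with $x$.
\end{proof}

The hypothesis cannot simply be dropped. For $k=1$ and $n=2d$ we have $M^{[1]}(d,n)=2d-1$, whereas $F=4d+1$.

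We can also say how large the pools may be before the restriction matters.

\begin{cor}
Let $L=\log(n/d)\to\infty$ and $k>n/(d+1)$. Then
\[
\frac{M^{[k]}(d,n)}{M(d,n)}=(1+o(1))\Big(1+\frac C{dL}\Big).
\]
This ratio tends to $1$ if $c\le\ln L-2\ln\ln L$, and to infinity if $c\ge\ln L+2\ln\ln L$.
\end{cor}

\begin{proof}
The formula follows from Corollary \ref{limit} and $M(d,n)\sim dL$. In the first range, Proposition \ref{cup} applies with $b=d$ and $\eta=\beta/(10(c+1))$, because $1/\eta=O(L)$ and $n/d=2^L$. With the monotonicity of $C$ in $n$, it gives $C=O(d(c+1)e^c)=O(dL/\ln L)$. In the second range, Proposition \ref{clow} gives $C=\Omega(dL\ln L)$.
\end{proof}

Since $k=n(1-e^{-c/d})$, the transition occurs at $k\sim(n/d)\ln\ln(n/d)$ whenever $d/\ln L\to\infty$.

For most population sizes the error term of Theorem \ref{general} can be much reduced.

\begin{thm}\label{most}
Let $d$, $k$, an integer $n_0\ge k+d$ and a real $K\ge1$ be given. Let $Q$ be three times the value of $\Lambda$ at $n=n_0$. Then all but at most $n_0Q^{-K}$ of the integers $n\in[n_0,2n_0]$ satisfy
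\[
M^{[k]}(d,n)=\frac nk+d\log\frac nd+C(n,n-k,d)+O(Kd\log Q).
\]
\end{thm}

\begin{proof}
Write $C_n=C^{[k]}(d,n)$. We have $Q>3$, and $\Lambda\le2Q/3+1\le Q$ throughout the interval. Put $\eta=Q^{-K-1}$ and $x=\lfloor2\eta n_0\rfloor$. The differences $C_n-C_{n+x}$ are non-negative, and by telescoping their sum over the interval is at most $xC_{n_0}\le xdQ/3$. So at most $xQ/3\le n_0Q^{-K}$ of them exceed $d$.

Take any $n$ in the interval with $C_n-C_{n+x}\le d$. By Propositions \ref{upper} and \ref{small}, we need only prove the lower bound when $n/k<2d$. Put $m=C_{n+x}-1$ and $j=\lfloor2\eta d\rfloor<d$. Then $\lfloor(1+\eta)n\rfloor\le n+x$ and $\eta n<2\eta dk<(j+1)k$, so condition (b) of Theorem \ref{super} holds.

We have $m\le dQ$, and $c=O(Q)$ by Proposition \ref{clow}. Therefore $\log(1/\rho)\ge\log(n/d)-O(K\log Q)$. Also $j\log(n/d)\le2\eta dQ\le d$. Proposition \ref{adv} now gives
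\[
M^{[k]}(d,n)\ge m-d+(d-j)\log\frac1\rho\ge C_n+d\log\frac nd-O(Kd\log Q).
\]
As $n/k<2d$, this completes the proof.
\end{proof}

In particular, suppose that $n/d\to\infty$, $k>n/(d+1)$ and $Q=(n/d)^{o(1)}$. Then $M^{[k]}(d,n)-C\sim M(d,n)$ outside the exceptional set, even if $C$ is far larger than $M(d,n)$. The order $d\log Q$ of the error cannot be improved in general, as $M^{[1]}(d,n)=n-1$ shows.

\section{The case of fixed $d$}

In this section $d$ is fixed and $s=n-k$. We use two elementary estimates:
\begin{equation}\label{crude}
\Big(\frac ns\Big)^d\le\binom nd\Big/\binom sd\le C(n,s,d),\qquad
C(v,y,b)\le\Big(\frac{3bv}y\Big)^b\quad(1\le b\le y\le v).
\end{equation}
The first comes from counting $d$-subsets. For the second, split the $v$ points into at most $3bv/y$ groups of size at most $\lfloor y/b\rfloor$, and extend each union of at most $b$ groups to a $y$-set.

The next theorem has no exceptional values of $n$.

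\begin{thm}
If $d\ge2$ and $k>n/(d+1)$, then
\[
M^{[k]}(d,n)=C+d\log n+O_d\big(C^{1-1/d}\big).
\]
\end{thm}

\begin{proof}
The upper bound is Proposition \ref{upper}. By \eqref{crude}, it is enough to prove the lower bound with error $O_d((n/s)^{d-1})$. If $s<2d$, then $\log n=O_d(n/s)$, and the bound $M^{[k]}(d,n)\ge C-1$ suffices.

Let $s\ge2d$. Put $\eta=s/(2n)$ and $C'=C^{[k]}(d-1,\lceil(1-\eta)n\rceil)$. Since $\lceil(1-\eta)n\rceil-k\ge s/2\ge d$, estimate \eqref{crude} gives $C'\le(6dn/s)^{d-1}$. If $C'\ge C$, the bound $M^{[k]}(d,n)\ge d\log(n/d)$ suffices. Otherwise condition (a) of Theorem \ref{super} holds with $j=0$ and $m=C-C'-1$. Here $m\le(3dn/s)^d$, so $\rho=O_d((n/s)^{2d+3}/n)$. By Proposition \ref{adv},
\[
M^{[k]}(d,n)\ge C-C'+d\log n-O_d\big(1+\log(n/s)\big),
\]
as required.
\end{proof}

For fixed $d$ the covering number can also be eliminated from \eqref{main}.

\begin{cor}
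For fixed $d\ge1$ and $n\to\infty$, uniformly in $1\le k\le n-d$,
\[
M^{[k]}(d,n)=(1+o(1))\left(\frac nk+d\log n+\binom nd\Big/\binom{n-k}d\right).
\]
\end{cor}

\begin{proof}
We use Corollary \ref{limit}. By passing to subsequences, we may assume that $n/s$ is bounded, or that $s$ is constant, or that both $s$ and $n/s$ tend to infinity. In the first case $C$ and $\binom nd/\binom sd$ are bounded by \eqref{crude}, and both are negligible. In the other two cases we claim that $C(n,s,d)\sim\binom nd/\binom sd$. For constant $s$ this is R\"odl's theorem \cite{Ro}.

The remaining case is also known (see Kuzjurin \cite{Ku}). We include a proof, using the induced coverings of \cite{GKPS}. Fix $\delta>0$, choose a prime $q\sim(1+\delta)n/s$, and map the items independently and uniformly to $\mathbb F_q^d$. Any $d$ points lie on one of the $(1+o(1))q^d$ affine hyperplanes. The number $X$ of items mapped to a given hyperplane is binomial, with mean asymptotic to $s/(1+\delta)$. The $d$-subsets of these items can be covered by one $s$-set if $X\le s$, and by at most $(3dX/s)^d$ such sets otherwise. Since $\Pr(X>s)\to0$ and $\E(X/s)^{2d}=O_d(1)$, the Cauchy--Schwarz inequality shows that the expected number of sets used for one hyperplane is at most $1+o(1)$. Hence $C(n,s,d)\le(1+\delta+o(1))^d(n/s)^d$. As $\delta$ is arbitrary, the claim follows from \eqref{crude}.
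\end{proof}

For example, if $n-k\sim n/(d\log n)^{1/d}$, then the information bound and the covering bound are both asymptotic to $d\log n$, while $M^{[k]}(d,n)\sim2d\log n$.

The values of $n$ excluded in the proof of Theorem \ref{most} lie just before a sudden drop of the covering number. We do not know whether an algorithm can take advantage of such a drop.

\begin{ques}
Is $M^{[k]}(d,n)=F+O(d\log(2\Lambda))$ for all $d\ge1$ and $1\le k\le n-d$?
\end{ques}

\end{document}
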